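# Which Environments Protect Agents with Causal Misperceptions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent forms forecasts by fitting a causal model, represented by a directed acyclic graph, to long-run data. Spiegler (2020) showed that multivariate normal data make these forecasts correct on average, whatever the graph. I characterize all environments with this property, assuming finite means and full support, and allowing the graph to include any finite number of measurements of the economic variables with independent normal errors. Forecasts of a variable are unbiased under every graph if and only if the objective distribution is unchanged when some set of variables, including this one, is reflected about its mean. I then determine which beliefs causal models can approximate, when there are at least two variables with a positive density and finite variances, and a weighted sum of all of them is also measured. There are exactly three cases. Normal data yield all normal beliefs with the true mean. Other symmetric data yield all beliefs that are symmetric about the true mean. Asymmetric data yield every belief with a finite mean, so any asymmetry permits arbitrarily large systematic errors.

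## 1 Introduction

A forecaster who estimates a wrong model is still constrained by the data. Each of his equations must agree with the conditional frequencies he observes. How much discipline does this requirement impose on his beliefs?

Spiegler (2020) studied this question for agents whose models are directed acyclic graphs (DAGs). He asked when such an agent can be *systematically fooled*, in the sense that his average forecast of a variable differs from its true mean, and he looked for protection in two places. One is the agent's model. Here he obtained an exact answer: a DAG is safe in every environment if and only if it is perfect, meaning that any two direct causes of a variable are linked. The other is the environment. Here he obtained a sufficient condition: if the data are multivariate normal, every DAG is safe.

The second kind of protection is especially valuable, because we rarely know which models people hold. Yet the normal example leaves two questions open. Which feature of the environment provides the protection? And how much discipline remains when that feature is absent? This paper answers both. An example suggests where to look.

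*Example 1.1: Three surveys*

Inflation $\pi$ equals 1 with probability $\lambda$ and 0 otherwise. Three surveys $s_1,s_2,s_3$ measure it with small, independent normal errors. A forecaster treats the surveys as independent determinants of inflation. His DAG consists of the three links $s_j\to\pi$, and his estimated model is

$$p(s_1)\,p(s_2)\,p(s_3)\,p(\pi\mid s_1,s_2,s_3).$$

As the errors vanish, the last term sides with the majority of the surveys. Suppose the forecaster observes $s_1$. In the limit, he predicts $2\lambda-\lambda^2$ after a high reading and $\lambda^2$ after a low one. His average forecast is $3\lambda^2-2\lambda^3$. When $\lambda=0.2$, this is $0.104$, about half of true average inflation.

The bias disappears at $\lambda=\frac12$, although the distribution is far from normal. The reason is that exchanging "high" with "low" now leaves the data unchanged. No model estimated from these data can favor one direction over the other.

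*Overview of the model and the main results*

In Section 2, I fix an objective distribution over $n$ economic variables. As in the example, the agent's DAG may also contain *reports*, which measure these variables with independent normal errors. Reports preserve joint normality, so Spiegler's result covers all such DAGs.

The first main result (Section 3.1) shows that symmetry is the only source of protection. Assume finite means and full support. Then forecasts of $x_i$ are unbiased under every DAG if and only if the objective distribution is preserved by reflecting some set of variables, including $x_i$, about their means. The theorem also characterizes the protected probabilities, moments and other expectations. Its substantial half is necessity: from the mere absence of a symmetry, it constructs a biased causal model.

The second main result (Section 3.2) describes everything that an agent can come to believe. It assumes at least two variables, a positive density and finite variances. It also assumes that reports are available on one aggregate of the variables, such as nominal growth when the variables are inflation and real growth. Up to arbitrarily small error, the beliefs that causal models generate are as follows.

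| Objective distribution | Attainable beliefs | Average forecast |
|---|---|---|
| Normal | All normal beliefs with the true mean | Correct |
| Symmetric, not normal | All beliefs symmetric about the true mean | Correct |
| Not symmetric | All beliefs | Any number |

All beliefs in the table have finite means. In the last row, nobody manipulates the data or designs the reports, and each of the agent's equations fits perfectly. The choice of a graph is enough to produce any belief. The graph depends on the objective distribution, and it may be large.

Section 4 applies these results to monetary policy and speculative trade. Section 5 extends the second result to sparse graphs and to factor structures.

## 2 The Model

Let $x=(x_1,\dots,x_n)$ be a vector of real-valued economic variables with objective distribution $p$.

**Condition 1** *Every variable is non-constant and has a finite mean. The distribution $p$ has the same null sets as the product of its marginals.*

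The second requirement is a full-support assumption. It holds for full-support distributions on finite product sets and for positive densities on $\mathbb R^n$. I measure variables as deviations from their means, so that $E(x)=0$.

A *report* on $x_i$ is a variable $s=x_i+\sigma\varepsilon$. Here $\sigma>0$, and $\varepsilon$ is standard normal and independent of $x$ and of all other errors. The report's *precision* is $1/\sigma^2$.

A *causal model* is a DAG $R$ whose nodes are the economic variables and finitely many reports, of any precisions. A variable that the agent ignores can be left as an isolated node. Let $z$ be the vector of all nodes, and let $p$ also denote its objective distribution. Writing $R(j)$ for the parents of node $j$, the agent's belief is

$$p_R(dz)=\prod_j p(dz_j\mid z_{R(j)}). \tag{1}$$

Under Condition 1, $z$ has a positive density with respect to a product measure: use the objective marginals for the economic variables and Lebesgue measure for the reports. Hence (1) is unambiguous, and $p_R$ has the same null sets as $p$.

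A *statistic* is a measurable function $g(x)$ such that $|g(x)|\le C(1+|x|)^r$ for some $C$ and some $r\ge1$ with $E|x|^r<\infty$. Every variable $x_i$ is a statistic, and so is the indicator of every event.

The agent observes a set of nodes $A$, possibly empty, and forms the forecast $e=E_R(g\mid z_A)$. His signal follows the objective distribution. His *average belief* is therefore

$$\bar p_R(dz)=p(dz_A)\,p_R(dz_{-A}\mid z_A). \tag{2}$$

The *average forecast* exists when $g$ is integrable under $\bar p_R$, and then $E(e)=\int g\,d\bar p_R$.

**Definition 1** *A statistic $g$ is **protected** if $E(e)=E(g)$ for every causal model $R$ and every $A$ for which the average forecast exists.*

In this language, Spiegler's result says that normality protects every $x_i$.

*Comment: Why include reports?*

A fixed list of variables admits only finitely many DAGs, and these can be unbiased for accidental reasons. With two variables, for instance, every DAG is perfect and no assumption on $p$ is needed. But a forecaster can consult additional price indices or surveys. Definition 1 asks for protection that survives such additions.

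## 3 General Results

Both main proofs use a particular class of DAGs. Partition the nodes into ordered *blocks* $B_1,\dots,B_m$. For each block $B_l$, choose a set $P_l$ of reports from earlier blocks. Link all nodes within $B_l$ in some order, and draw a link from every node of $P_l$ to every node of $B_l$. Call the result a *block model*.

**Lemma 1** *In a block model, $p_R$ is generated as follows. For $l=1,\dots,m$, draw a vector $X^l\in\mathbb R^n$ from the objective posterior $p(dx\mid z_{P_l})$. Then generate the nodes of $B_l$ as if $X^l$ were the true value of $x$, using new independent errors.*

**Proof.** By the chain rule, (1) equals $\prod_l p(dz_{B_l}\mid z_{P_l})$. Since reports are independent conditional on $x$, the term for $B_l$ equals $\int p(dx\mid z_{P_l})\,p(dz_{B_l}\mid x)$. ■

I call $X^l$ a *scenario*. When $P_l$ is empty, it is a *root scenario*, which is an independent draw from $p$. In reality all reports describe the same $x$. The agent's model treats them as descriptions of several scenarios, and combines reports from different scenarios by Bayes' rule.

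### 3.1 Protected Forecasts

For $\gamma\in\{-1,1\}^n$, write $\gamma x=(\gamma_1x_1,\dots,\gamma_nx_n)$.

**Definition 2** *The vector $\gamma$ is a **symmetry** of $p$ if $\gamma x$ has the same distribution as $x$. The distribution $p$ is **symmetric** if $-x$ has the same distribution as $x$.*

The symmetries form a group $G$. Define

$$\bar g(x)=\frac1{|G|}\sum_{\gamma\in G}g(\gamma x).$$

**Theorem 1** *Under Condition 1, a statistic $g$ is protected if and only if $\bar g$ is almost surely constant. When $g$ is not protected, a bias can be obtained with no signal. It can also be obtained when the signal is any given economic variable on which $g$ does not depend.*

**Proof of the sufficiency part.** Extend $\gamma\in G$ to all nodes by multiplying every report on $x_i$ by $\gamma_i$. Normal errors are symmetric, so this map preserves the objective distribution of $z$. It acts on each node separately and preserves the reference product measure. Hence it preserves all marginal densities, and therefore (1) and (2).

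Suppose $\bar g=c$ almost surely. Since $\bar p_R$ and $p$ have the same null sets,

$$E(e)=\int g\,d\bar p_R=\int\bar g\,d\bar p_R=c=E(\bar g)=E(g).\qquad ■$$

Necessity is proved in the Appendix. The idea is that Bayes' rule responds to combinations of reports. For example, the posterior mean of $x_1$ may respond to the product of reports on $x_2$ and $x_3$. A model that misrepresents the correlation between those reports can then distort the mean of $x_1$. That correlation may itself be distorted by an earlier interaction, and so on. Each interaction imposes a parity restriction on the symmetries of $p$. The proof shows that when these restrictions leave $\bar g$ non-constant, finitely many interactions can be assembled into a DAG that distorts the expectation of $g$.

For $g=x_i$, the function $\bar g$ is zero if some symmetry has $\gamma_i=-1$, and equals $x_i$ otherwise. This gives the following characterization.

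**Corollary 1** *The variable $x_i$ is protected if and only if some symmetry of $p$ reverses it.*

The symmetry need not reverse all variables. Let $p(x)=(1+cx_1x_2x_3)/8$ on $\{-1,1\}^3$, with $0<c<1$. This distribution is not symmetric. However, reversing any two variables preserves it, and so all three are protected. Such examples require some zero correlations.

**Corollary 2** *Suppose that variances are finite and that every two variables are joined by a chain of non-zero correlations. If $p$ is symmetric, every variable is protected. Otherwise, only almost surely constant statistics are protected.*

**Proof.** A symmetry preserves covariances, so $\gamma_i=\gamma_j$ whenever $x_i$ and $x_j$ are correlated. Thus, it reverses all variables or none. ■

In particular, one skewed variable removes the protection from every variable that is correlated with it. This includes variables that are exogenous and normally distributed.

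### 3.2 Attainable Beliefs

Theorem 1 is silent about the size of the errors. To address it, I impose more structure.

**Condition 2** *There are $n\ge2$ variables, with finite variances and a positive density on $\mathbb R^n$. Causal models may also include reports on one fixed aggregate $t(x)=\sum_i c_ix_i$, where every $c_i\neq0$.*

Fix a proper subset $A$ of the economic variables, possibly empty, which the agent observes. A *belief* is a conditional distribution $q(dx_{-A}\mid x_A)$ such that

$$\bar q(dx)=p(dx_A)\,q(dx_{-A}\mid x_A)$$

has finite means. The distance between two beliefs is

$$d(q,q')=E\big[W_1\big(q(\cdot\mid x_A),q'(\cdot\mid x_A)\big)\big].$$

Here $W_1$ is the Wasserstein distance: the smallest expected distance between two random vectors with the given distributions. Beliefs that are close in this sense have close conditional forecasts in $L^1(p)$, and hence close average forecasts.

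**Definition 3** *A belief $q$ is **attainable** if for every $\delta>0$, some causal model $R$ satisfies $d\big(p_R(dx_{-A}\mid x_A),q\big)<\delta$.*

**Theorem 2** *Suppose that Condition 2 holds.*

*(i) If $p$ is normal, $q$ is attainable if and only if $\bar q$ is normal (possibly degenerate) with mean zero.*

*(ii) If $p$ is symmetric and not normal, $q$ is attainable if and only if $\bar q$ is symmetric.*

*(iii) If $p$ is not symmetric, every belief is attainable.*

*The same conclusions hold if all reports must have one given precision.*

The proof treats a DAG as a device for computation. Many reports on a scenario reveal it almost exactly. By taking reports on the aggregate from one scenario and reports on its components from others, the DAG can add and subtract. It can therefore perform any linear operation.

If $p$ is not normal, Bayes' rule also supplies a non-linear operation. Combined with the linear ones, this suffices to approximate every odd function. If $p$ is not symmetric, the DAG can also produce a non-zero constant, and then every function is within reach.

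**Corollary 3** *Under Condition 2, let the agent observe $x_j$ and forecast $x_i$, where $i\ne j$. If $p$ is symmetric, every average forecast that exists is correct. Otherwise, the average forecasts generated by causal models are dense in $\mathbb R$.*

Thus, the worst-case bias is either zero or infinite. Every normal distribution is a limit of asymmetric ones, so approximate normality gives no bound that holds across causal models.

The aggregate cannot simply be dropped from Condition 2. If the economic variables are independent and each report measures only one of them, every causal model keeps them independent.

## 4 Two Applications

### 4.1 Monetary Policy

A central bank observes a shock $\theta$ and follows a rule $f$. Its action is $a=f(\theta)+\nu$, and inflation is $\pi=a+\nu'$. The variables $\theta,\nu,\nu'$ are independent and standard normal, and $f(\theta)$ has finite variance. The private sector fits a causal model to $\theta,a,\pi$ and reports on them. It observes $a$ and forms an inflation forecast $e$. Output is $y=\pi-e$. It lies outside the private sector's model, so the relevant data do not depend on $e$.

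Spiegler (2020) observed that in a linear-normal economy, systematic fooling requires a non-linear strategy. We can now identify the non-linearities that matter.

**Proposition 1** *(i) Expected output is zero under every causal model for which it exists if and only if $f(\theta)+f(-\theta)$ is almost surely constant.*

*(ii) Suppose that the distribution of $f(\theta)$ is not symmetric about its mean, and that reports on $\pi-a$ are available. Then there are causal models under which expected output is arbitrarily large.*

**Proof.** (i) Let $f_0=f-E(f)$. The condition says that $f_0$ is odd. If so, reflecting all three variables about their means is a symmetry. Conversely, a symmetry that reverses $\pi$ must reverse $a$, because the two are correlated. If it also reverses $\theta$, then $f_0$ is odd. If it does not, then $f_0=-f_0=0$. Now apply Theorem 1, with $a$ as the signal.

(ii) The characteristic function of $\nu$ is real and never zero, so $a$ inherits the asymmetry of $f(\theta)$. Leave $\theta$ isolated and apply Corollary 3 to $(a,\pi)$. ■

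A rule with a symmetric band of inaction is non-linear, but it cannot systematically fool anyone. A rule with a floor, $f(\theta)=\max\{\theta,-k\}$, permits unbounded errors across causal models, no matter how rarely the floor binds.

### 4.2 Speculative Trade

Risk-neutral traders share the same data and hold different causal models. Before receiving any signal, a trader with model $R$ values a claim to $g(x)$ at $E_R(g)$. Which claims can never be a source of disagreement?

A fully connected DAG yields the value $E(g)$. By Theorem 1, all traders with finite valuations agree if and only if $\bar g$ is constant. Suppose there is one underlying variable, and that it is normal. Then all traders agree on the value of a forward contract. But for a call option with any strike $k$,

$$\bar g(x)=\tfrac12\big[(x-k)^++(-x-k)^+\big]$$

is not constant, and some traders disagree. If the underlying variable is not symmetric, every risky statistic is valued differently by some pair of traders.

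## 5 Extensions

Proofs for this section are in the Appendix.

### 5.1 Sparse Models

The models in the proof of Theorem 2 overcome noise by conditioning on many reports. One might hope that an agent whose equations are all short is better protected. This is not so when precise reports exist.

**Proposition 2** *Under Condition 2, with reports of every precision available, parts (i)–(iii) of Theorem 2 remain true when every node must have fewer than $3n$ parents.*

With two economic variables, five explanatory variables per equation suffice, whatever the target belief and the required accuracy.

### 5.2 Factor Structures

Reports need not measure the economic variables directly. They can be indicators that load on several of them.

**Proposition 3** *Let $p$ be as in Condition 2. Theorem 2 remains true if the available reports instead measure $n+1$ fixed linear combinations of $x$, every $n$ of which are linearly independent.*

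## 6 Related Literature

The representation of subjective beliefs by (1) is due to Spiegler (2016). The question of systematic fooling and the result for normal distributions are from Spiegler (2020); the latter is Proposition 7 in the September 2018 version. Spiegler (2022) finds further robustness of rational-expectations predictions in quadratic-normal settings. Ambuehl, Bhui and Thysen (2026) survey the field.

The closest precedent for Theorem 2 is Eliaz, Spiegler and Weiss (2021). They study an analyst who chooses auxiliary variables and estimates a recursive linear model that preserves means and variances. They show that as the model grows, his estimated correlation can approach one, regardless of the true correlation. Part (i) of Theorem 2 is in the same spirit, without their variance constraint and without their sharp bound for a given number of variables. Parts (ii) and (iii) concern distortions that linear-normal models cannot produce, including distortions of the mean.

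Levy, Moreno de Barreda and Razin (2022) obtain full manipulation of a receiver who neglects correlation. Their sender designs the joint distribution of the signals. Here the environment and the measurement technology are fixed, and only the model varies. Theorem 2 therefore describes the options of a persuader who supplies a narrative, a role studied by Eliaz and Spiegler (2020) and Schwartzstein and Sunderam (2021).

Several ingredients of the proofs have earlier sources. Symmetry is a classical sufficient condition for unbiasedness in econometrics, including under misspecification (Dufour (1984), Andrews (1986)). The sufficiency part of Theorem 1 is an argument of this kind. The pairing construction in the necessity part is an elementary relative of the description of invariants by tensor contractions (Schrijver (2008)).

The connection between linear posterior means and conjugate priors is due to Diaconis and Ylvisaker (1979). Step 4 in the proof of Theorem 2 adapts the universal approximation arguments of Cybenko (1989) and Hornik (1991); see also Leshno et al. (1993). Reliable computation through redundancy goes back to von Neumann (1956). Lloyd and Braunstein (1999) show, for quantum computation, that Gaussian operations together with one non-linear operation are universal.

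## 7 Conclusion

When causal models can include noisy measurements, an environment protects all agents from systematic error only through its symmetries. Under Condition 2, normality adds one further restriction, namely that beliefs remain normal. Without symmetry, the requirement that a causal model be fitted to the data leaves every belief attainable. In such environments, predictions about beliefs must come from assumptions about which models people use.

Three limitations remain. The constructions use normal measurement errors. They give no bound on the number of nodes needed for a given bias. Finally, they hold the objective distribution fixed, and so do not cover feedback from beliefs to the variables in the agent's model.

## Appendix: Proofs

Throughout, $\varepsilon$ is a standard normal vector of the appropriate dimension, and $C$ is a constant that may change between occurrences. For a multi-index $v\in\mathbb N^n$, write $\partial^v$ for the corresponding partial derivative and $\gamma^v=\prod_i\gamma_i^{v_i}$. Let $\mathbf 1_k$ be the $k$-th unit vector.

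### Preliminaries

Let $p^\sigma_y(dx)\propto e^{-|x-y|^2/2\sigma^2}p(dx)$ be the posterior given $x+\sigma\varepsilon=y$.

**Lemma 2** *(a) There is $\rho_0$ such that for all $y$, $\sigma\le1$ and $\tau\ge0$,*

$$p_y^\sigma\big(|x|>2|y|+\rho_0+\tau\big)\le2e^{-\tau^2/2}.$$

*Consequently, $\int|x|^k\,dp^\sigma_y\le C_k(1+|y|)^k$ for every $k\geq1$.*

*(b) If $y$ is in the support of $p$ and $y_\sigma\to y$ as $\sigma\to0$, then $\int|x-y|\,dp^\sigma_{y_\sigma}\to0$.*

**Proof.** Suppose the closed ball of radius $\rho$ around $y$ has $p$-probability $m>0$. Comparing likelihoods inside and outside it gives

$$p^\sigma_y\big(|x-y|>\rho+\tau\big)\le m^{-1}e^{-\tau^2/2\sigma^2}.$$

For (a), choose $\rho_0$ with $p(|x|\le\rho_0)\ge\frac12$, and take $\rho=|y|+\rho_0$. For (b), fix any $\rho>0$. The ball of radius $\rho$ around $y_\sigma$ eventually contains the ball of radius $\rho/2$ around $y$, so its probability is bounded away from zero. Integrating the inequality over $\tau$ shows that the limit superior is at most $\rho$. ■

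**Lemma 3** *Let $f$ be a continuous function of polynomial growth on a Euclidean space.*

*(a) The function $u\mapsto Ef(u+\varepsilon)$ equals its Taylor series at zero everywhere, and it determines $f$.*

*(b) If $f$ has mean zero under every non-degenerate normal distribution with mean zero, then $f$ is odd.*

**Proof.** (a) Up to a constant factor, the function is $e^{-|u|^2/2}\int e^{u\cdot y}f(y)e^{-|y|^2/2}dy$. The integral is a Laplace transform that converges everywhere. It is therefore entire and determines its integrand.

(b) Differentiate $\int f(y)e^{-y^\top Qy/2}dy=0$ repeatedly in the entries of $Q$, at $Q=I$. All moments of even total degree of $f(y)e^{-|y|^2/2}$ vanish. Hence all moments of its even part vanish, and so does the Laplace transform of that part. ■

Define

$$\Lambda(y)=\log\int e^{y\cdot x-|x|^2/2}p(dx),\qquad \Psi(u)=E\Lambda(u+\varepsilon),\qquad Kf(u)=E\int f\,dp^1_{u+\varepsilon}.$$

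The gradient of $\Lambda$ is the mean of $p^1_y$. By Lemma 2, it has at most linear growth, and so

$$Kx_k=\partial_k\Psi. \tag{3}$$

Lemma 3(a) and uniqueness of Laplace transforms give two further facts.

**(F1)** The function $\Psi$ equals its Taylor series, and $\gamma\in G$ if and only if $\Psi(\gamma u)\equiv\Psi(u)$. Indeed, $\Psi$ determines $\Lambda$, which determines $p$, and these operations commute with sign changes.

**(F2)** If $f$ is measurable and has polynomial growth, then $Kf$ equals its Taylor series. If $Kf\equiv c$, then $\int(f-c)\,dp_y^1=0$ for all $y$, and so $f=c$ almost surely.

### Theorem 1

It remains to prove necessity. Suppose that $\bar g$ is not almost surely constant.

**Step 1: Parities.** The operator $K$ commutes with every $\gamma\in G$. Therefore,

$$\partial^\beta K\bar g(0)=\Big(\frac1{|G|}\sum_{\gamma\in G}\gamma^\beta\Big)\,\partial^\beta Kg(0).$$

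By (F2), this is non-zero for some $\beta\ne0$. The average in parentheses vanishes unless $\gamma^\beta=1$ throughout $G$. Hence $\partial^\beta Kg(0)\neq0$, and $\gamma^\beta=1$ for every $\gamma\in G$.

Let $V=\{v\ne0:\partial^v\Psi(0)\ne0\}$. By (F1), $\gamma\in G$ if and only if $\gamma^v=1$ for all $v\in V$. Identify sign vectors with vectors over the two-element field. Then $G$ is the annihilator of the span of $V$ modulo 2. Since $\beta$ annihilates $G$, it belongs to this span. Thus, there are $v^1,\dots,v^h\in V$, possibly none, such that every coordinate of

$$\beta+v^1+\dots+v^h \tag{4}$$

is even.

**Step 2: A diagram.** Create a *terminal* vertex with $\beta_k$ half-edges of type $k$, for each $k$. For each $v^l$, create an *ordinary* vertex with $v^l_k$ half-edges of type $k$. By (4), the half-edges of each type can be paired into edges. Loops and parallel edges are allowed. Keep only the connected component of the terminal vertex.

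Choose a spanning tree of this component and direct its edges toward the terminal vertex. Replace each remaining edge by a new *source* vertex, with an arrow into each end of that edge. Every arrow has the type of the edge it came from.

The resulting diagram is acyclic and has at least one arrow. Its vertices are of three kinds:

- The terminal vertex has no outgoing arrow, and its incoming types are counted by $\beta$.
- An ordinary vertex with multi-index $v$ has one outgoing arrow, of some type $k$. Its incoming types are counted by $v-\mathbf 1_k$.
- A source has no incoming arrow, and two outgoing arrows of the same type.

Number the vertices $1,\dots,m$ so that all arrows point forward and $m$ is terminal.

**Step 3: A non-zero derivative.** Give each arrow $j$ a weight $\alpha_j$. Let $o(j)$ be its origin and $k(j)$ its type. Generate vectors recursively, using independent errors:

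$$u^l=\sum_{j\text{ into }l}\alpha_jX^{o(j)}_{k(j)}\mathbf 1_{k(j)},\qquad Y^l=u^l+\varepsilon^l,\qquad X^l\sim p^1_{Y^l}. \tag{5}$$

Let $\Phi(\alpha)=Eg(X^m)$. When $\alpha=0$, the pairs $(Y^l,X^l)$ are independent copies of one pair $(Y,X)$. Write $E_0$ for expectation in this case. Changing $\alpha$ only shifts the conditional means of the $Y^l$, so

$$\Phi(\alpha)=E_0\Big[g(X^m)\prod_l e^{u^l\cdot Y^l-|u^l|^2/2}\Big]. \tag{6}$$

By Lemma 2(a), $E_0e^{\delta(|X|^2+|Y|^2)}<\infty$ for some $\delta>0$. The integrand in (6) therefore has an integrable bound for all sufficiently small complex $\alpha$. It follows that $\Phi$ is analytic near zero and can be differentiated under the expectation.

Let $H_b(y)=\partial_u^b\,e^{u\cdot y-|u|^2/2}\big|_{u=0}$. The same change of measure gives

$$E_0[H_b(Y)f(X)]=\partial^bKf(0).$$

Let $b^l$ count the types of the arrows into $l$. Differentiating (6) once in every weight, at $\alpha=0$, yields

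$$E_0\Big[g(X^m)\prod_lH_{b^l}(Y^l)\prod_jX^{o(j)}_{k(j)}\Big].$$

By independence, this is a product with one factor per vertex:

- The terminal vertex contributes $\partial^\beta Kg(0)\ne0$.
- An ordinary vertex contributes $\partial^{v-\mathbf 1_k}Kx_k(0)=\partial^v\Psi(0)\ne0$, by (3).
- A source of type $k$ contributes $E_0(X_k^2)>0$.

Thus, $\Phi$ is not constant near zero. Being analytic, it is not constant on any open subset of a small ball around zero. Fix $\alpha$ with positive entries that sum to less than one, such that $\Phi(\alpha)\ne E(g)$.

**Step 4: A causal model.** Construct a block model with $N$ root scenarios, followed by one scenario for each vertex of the diagram.

For every arrow $j$ into $l$, place a report on $x_{k(j)}$ of precision $\alpha_j$ in the block of $o(j)$, and include it in $P_l$. Let $\kappa_{lk}>0$ be one minus the total weight of the type-$k$ arrows into $l$. For each $l$ and $k$, place in every root block a new report on $x_k$ of precision $\kappa_{lk}/N$, and include it in $P_l$. The terminal block consists of the economic variables.

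The reports on $x_k$ in $P_l$ have total precision one. The posterior given $P_l$ is therefore $p^1_{Y^l}$, where $Y^l_k$ is their precision-weighted sum. By Lemma 1,

$$Y^l_k=u^l_k+\kappa_{lk}\bar X_k+\varepsilon_k^l.$$

Here $\bar X$ is the average of the root scenarios, and the $\varepsilon^l_k$ are independent and standard normal.

Let $\Phi(\alpha,w)$ be the expectation of $g(X^m)$ given $\bar X=w$, so that $\Phi(\alpha,0)=\Phi(\alpha)$. Repeated use of Lemma 2(a) bounds the $k$-th absolute moment of $X^m$ by $C_k(1+|w|)^k$. In particular, $|\Phi(\alpha,w)|\le C(1+|w|)^r$.

The density of the process relative to the law $E_0$ is pointwise continuous in $w$. By Scheffé's lemma, its distribution is continuous in total variation. Together with the bound on moments of order $2r$, this shows that $\Phi(\alpha,w)$ is continuous in $w$. Finally, $\bar X\to0$ in $L^r$ by the law of large numbers. Hence

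$$E_R(g)=E\,\Phi(\alpha,\bar X)\longrightarrow\Phi(\alpha)\ne E(g).$$

For large $N$, the forecast with no signal is biased.

If $g$ does not depend on $x_j$, move $x_j$ from the terminal block to a root block. This leaves $E_R(g)$ unchanged and makes the subjective marginal of $x_j$ correct. When $x_j$ is the signal, we therefore have $\bar p_R=p_R$, and the same bias results. ■

### Theorem 2

**(Only if).** If $p$ is normal, every term in (1) is a linear regression with no intercept and a normal error. Thus, $p_R$ is normal with mean zero, and so is $\bar p_R$. If $p$ is symmetric, reversing all nodes preserves their objective distribution, and hence preserves $\bar p_R$.

Convergence in $d$ implies weak convergence of the associated distributions $\bar q$. The class of mean-zero normal distributions and the class of symmetric distributions are both weakly closed.

**(If).** Rescale all variables by a common factor so that reports have precision one. Call a list $\ell_1,\dots,\ell_n$ of $n$ distinct forms among $x_1,\dots,x_n,t$ a *basis*. Every basis is linearly independent.

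I first place all the scenarios we need on one probability space. Start with independent root scenarios $X^0,X^1,\dots$. A new scenario is drawn from the posterior given new reports on existing scenarios, in one of two ways:

- **Type I.** Choose a basis, an integer $N\geq 1$ and scenarios $U^1,V^1,\dots,U^n,V^n$, not necessarily distinct. For each $k$, use $N$ reports on $\ell_k$ from $U^k$ and $N$ from $V^k$.
- **Type II.** Choose a scenario $U$, and use one report on each of its coordinates.

For every such choice, create infinitely many conditionally independent scenarios, and iterate. This produces a countable family $\mathcal S_0$. Its members are integrable by Lemma 2(a), applied after a linear change of coordinates where necessary. Each has finitely many ancestors, and so is a scenario of a finite block model.

Let $\mathcal S$ be the closure of $\mathcal S_0$ in $L^1$, and let $Z=(X^0,X^1)$.

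**Step 1: Linear operations.** *There is a closed linear space $\mathcal T$ of scalar random variables such that $\mathcal S=\mathcal T^n$.*

In a type I scenario, the average report on $\ell_k$ is $\ell_k(U^k+V^k)/2$ plus a normal error of variance $1/(2N)$. Apply Lemma 2 to the distribution of $(\ell_1(x),\dots,\ell_n(x))$, which has full support. By part (b), and dominated convergence using part (a), the scenario converges in $L^1$ as $N\to\infty$ to the solution $X$ of

$$\ell_k(X)=\tfrac12\,\ell_k(U^k+V^k),\qquad k=1,\dots,n. \tag{7}$$

The solution is linear in the inputs. It therefore belongs to $\mathcal S$ whenever all $U^k,V^k$ belong to $\mathcal S$.

In particular, $\mathcal S$ is closed under midpoints. It contains the average of any $2^k$ roots, and hence their limit $0$. Taking $U^k=V^k$ in (7), we can also read each form of a basis from a different member of $\mathcal S$.

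Put $b_i=\mathbf 1_i/c_i$, so that $t(b_i)=1$. Let $\mathcal T=\{a:ab_1\in\mathcal S\}$. Reading one form from $U\in\mathcal S$ and the others from $0$ shows that $U_i\mathbf 1_i\in\mathcal S$ and $t(U)b_i\in\mathcal S$, for every $i$. Consequently,

$$\mathcal S=\Big\{\sum_ia_ib_i:\ a_1,\dots,a_n\in\mathcal T\Big\}.$$

If $a,a'\in\mathcal T$, then $a+a'=t(ab_1+a'b_2)\in\mathcal T$. Next, use the basis $t,x_2,\dots,x_n$, reading $x_2$ from $ab_2$ and the other forms from $0$. The result is $-ab_1+ab_2$, so $-a\in\mathcal T$. Thus, $\mathcal T$ is closed under addition, negation, halving and $L^1$ limits. It is a closed linear space, and $\mathcal S=\mathcal T^n$.

**Step 2: A non-linear operation.** Let $\psi=\nabla\Psi$. For a positive semidefinite matrix $\Sigma$, let $\psi_\Sigma(u)=E\psi(u+\Sigma^{1/2}\varepsilon)$. *If $U\in\mathcal S$ is a function of $Z$, then $\psi_\Sigma(U)\in\mathcal S$.*

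First take any $U\in\mathcal S_0$. Its type II scenarios are conditionally independent, with mean $\psi(U)$ by (3) and second moment at most $C(1+|U|)^2$. Their averages lie in $\mathcal S$ and converge in $L^1$ to $\psi(U)$. Because $\psi$ is continuous and has at most linear growth, the map $U\mapsto\psi(U)$ is continuous in $L^1$. So $\psi(U)\in\mathcal S$ for every $U\in\mathcal S$.

Now let $U\in\mathcal S$ be a function of $Z$. Let $\Omega$ be the covariance matrix of $p$, which is non-singular. Split $X^2,X^3,\dots$ into groups of size $k$, and let $\eta_j$ be the sum of the $j$-th group multiplied by $k^{-1/2}\Sigma^{1/2}\Omega^{-1/2}$. The $\eta_j$ belong to $\mathcal S$. They are independent of $Z$ and of each other, and identically distributed.

Averaging $\psi(U+\eta_j)$ over $j$ shows that $\mathcal S$ contains the function $u\mapsto E\psi(u+\eta_1)$ evaluated at $U$. Let $k\to\infty$. The covariance of $\eta_1$ is always $\Sigma$, so the central limit theorem implies that this function converges pointwise to $\psi_\Sigma$. It is bounded by $C(1+|u|)$, uniformly in $k$. Dominated convergence completes the step.

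**Step 3: Properties of $\psi$.** By (F1), $\psi$ is odd if and only if $p$ is symmetric. In case (iii), Lemma 3(b) therefore provides $\Sigma$ with $\psi_\Sigma(0)\ne0$. By Steps 1 and 2, $\mathcal T$ then contains all constants.

If $\psi$ is affine, then $\Psi$ is quadratic, and so is $\Lambda$ by Lemma 3(a). In that case $e^{-|x|^2/2}p(dx)$ is proportional to a normal distribution. The density of $p$ is then the exponential of a quadratic, and $p$ is normal.

In cases (ii) and (iii), it follows that some coordinate $\psi_i$ has a non-zero homogeneous Taylor term of degree at least two. Choose a vector $v$ at which this term is non-zero, and set $h(a)=\psi_i(av)$ for $a\in\mathbb R$. The function $h$ is continuous, has at most linear growth, and is not affine. In case (ii) it is odd.

Apply Step 2 with $\Sigma=\sigma^2vv^\top$. We find that $\mathcal T$ contains $f(Z)$ for each function

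$$f(z)=Eh(w\cdot z+b+\sigma\varepsilon),\qquad w\in\mathbb R^{2n},\quad\sigma\ge0, \tag{8}$$

where $b=0$ in case (ii), and $b$ is any real number in case (iii).

**Step 4: Density.** *In case (iii), $\mathcal T$ contains every integrable function of $Z$. In case (ii), it contains every odd integrable function of $Z$.*

Let $\mu$ be the distribution of $Z$. By the Hahn–Banach theorem, it suffices to show that a bounded function $\varphi$ satisfying $\int f\varphi\,d\mu=0$ for all $f$ in (8) is zero almost everywhere. In case (ii) we may take $\varphi$ to be odd, since $\mu$ is symmetric and all functions under consideration are odd.

Fix $w$, and let $\rho$ be the image of the signed measure $\varphi\mu$ under $z\mapsto w\cdot z$. It has a finite first absolute moment. For $\tau\in\mathbb R$, define

$$J_\tau(b)=\int h(b+\tau a)\,\rho(da).$$

In case (iii), $J_\tau\equiv0$ directly from (8). In case (ii), $J_\tau$ is even, because $h$ and $\rho$ are odd. It also satisfies $EJ_\tau(\sigma\varepsilon)=0$ for every $\sigma$, so it is odd by Lemma 3(b). Again $J_\tau\equiv0$.

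Suppose $\rho\ne0$. Then $\hat\rho(\xi)=\int e^{\mathrm i\xi a}\rho(da)$ is non-zero at some $\xi_1\ne0$. Fix any $\xi_0\ne0$. Choose a smooth probability density $\chi$ supported so close to $\xi_1/\xi_0$ that

$$M(\xi)=\int\chi(\tau)\,\hat\rho(\tau\xi)\,d\tau$$

is non-zero near $\xi_0$. The change of variable $\tau'=\tau\xi$ shows that $M$ is smooth away from zero.

Let $\omega$ be any smooth function supported in a sufficiently small neighborhood of $\xi_0$. Let $\zeta$ be the Schwartz function with $\hat\zeta=\omega/M$, and put

$$\Theta(y)=\iint\zeta(y-\tau a)\,\chi(\tau)\,\rho(da)\,d\tau.$$

Then $\hat\Theta=\omega$. By Fubini's theorem,

$$\int h(y)\Theta(y)\,dy=\iint\zeta(b)\,\chi(\tau)\,J_\tau(b)\,db\,d\tau=0.$$

Since $\xi_0\neq0$ was arbitrary, the Fourier transform of the tempered distribution $h$ is supported at the origin. Hence $h$ is a polynomial. Having at most linear growth, it is affine, which is a contradiction.

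Thus, $\rho=0$ for every $w$. The Fourier transform of $\varphi\mu$ therefore vanishes, and $\varphi=0$ almost everywhere.

**Step 5: The target belief.** Let $q$ satisfy the condition of the relevant case. I construct a function $F$ such that $F(Z)$ has distribution $q(\cdot\mid X^0_A)$ conditional on $X^0_A$, and has all its coordinates in $\mathcal T$.

In case (i), $q(\cdot\mid x_A)$ is normal, with a mean that is linear in $x_A$ and a constant covariance. So $F$ can be chosen linear, and Step 1 applies.

In the other cases, let $\xi$ be the cumulative distribution function of $|X^1_1|$ evaluated at $|X^1_1|$. This variable is uniform and independent of $X^0$. By the standard randomization lemma for conditional distributions, there is a measurable $Q$ such that $Q(x_A,\xi)$ has distribution $q(\cdot\mid x_A)$ for every $x_A$. In case (iii), set $F(Z)=Q(X^0_A,\xi)$. In case (ii), set

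$$F(Z)=\begin{cases}Q(X_A^0,\xi)&\text{if }X^1_1>0,\\ -Q(-X_A^0,\xi)&\text{if }X^1_1<0.\end{cases}$$

This function is odd. It has the required conditional distribution because $\bar q$ is symmetric and the sign of $X^1_1$ is independent of $\xi$. In both cases $F(Z)$ is integrable, and Step 4 applies.

Given $\delta>0$, there is therefore $X\in\mathcal S_0$ with $E|X_{-A}-F(Z)|<\delta$. Take the block model formed by $X^0$, $X$ and the ancestors of $X$. Place the variables $x_A$ in the block of $X^0$, and the variables $x_{-A}$ in the block of $X$. By Lemma 1, the subjective distribution of $x$ is that of $(X^0_A,X_{-A})$. Conditional on $X^0_A$, the pair $(X_{-A},F(Z))$ is a coupling of the agent's belief and $q$. Their distance $d$ is thus less than $\delta$. ■

### Proposition 2

Take a block model from Step 5 above. In each type I scenario, replace each of the $2n$ groups of $N$ reports by one report of precision $N$. The distribution of the scenarios is unchanged, and each block now has at most $2n$ outside parents.

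Next, replace each block by a *head*: a block of $n$ new reports of variance $\sigma^2\le 1$, one on each variable, with the same outside parents. Make each report of the original block a separate block, whose parents are the head. Do the same for the set $x_{-A}$, and keep $x_A$ in the head of $X^0$. No node now has more than $2n+(n-1)$ parents.

By Lemma 1, a node that was generated from a scenario $U$ is now generated from a draw from $p^\sigma_{U+\sigma\varepsilon}$, except that $x_A$ is unchanged. By Lemma 2(b), this draw converges to $U$ as $\sigma\to0$.

Fix the values of the roots. Posteriors are continuous in the reports, so induction along the blocks shows that the distribution of $x_{-A}$ converges weakly to its original distribution. By Lemma 2(a), its second moment is bounded by a quadratic function of the roots, uniformly in $\sigma$. The convergence therefore holds in $W_1$, with a bound that is linear in the norm of the roots. Integrating over the roots gives convergence in $d$. ■

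### Proposition 3

Let the measured forms be $\ell_0,\dots,\ell_n$, and put $x'=(\ell_1(x),\dots,\ell_n(x))$. Then $\ell_0$ is an aggregate of $x'$ with non-zero weights. Steps 1–4 in the proof of Theorem 2 involve only scenarios and reports, so they apply to $x'$. They show that $\mathcal S$ contains all linear functions of $Z$, all odd integrable functions of $Z$, or all integrable functions of $Z$, according to the case. These three classes, and the three cases, are invariant under invertible linear changes of coordinates. Step 5 and the "only if" argument apply without change. ■

## References

[1] Ambuehl, S., R. Bhui and H. Thysen (2026), "Mental Models of Causal Structure in Economics and Psychology," arXiv:2603.29070.

[2] Andrews, D. (1986), "A Note on the Unbiasedness of Feasible GLS, Quasi-Maximum Likelihood, Robust, Adaptive, and Spectral Estimators of the Linear Model," *Econometrica* 54, 687-698.

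[3] Cybenko, G. (1989), "Approximation by Superpositions of a Sigmoidal Function," *Mathematics of Control, Signals and Systems* 2, 303-314.

[4] Diaconis, P. and D. Ylvisaker (1979), "Conjugate Priors for Exponential Families," *Annals of Statistics* 7, 269-281.

[5] Dufour, J.-M. (1984), "Unbiasedness of Predictions from Estimated Autoregressions when the True Order is Unknown," *Econometrica* 52, 209-215.

[6] Eliaz, K. and R. Spiegler (2020), "A Model of Competing Narratives," *American Economic Review* 110, 3786-3816.

[7] Eliaz, K., R. Spiegler and Y. Weiss (2021), "Cheating with Models," *American Economic Review: Insights* 3, 417-434.

[8] Hornik, K. (1991), "Approximation Capabilities of Multilayer Feedforward Networks," *Neural Networks* 4, 251-257.

[9] Leshno, M., V. Lin, A. Pinkus and S. Schocken (1993), "Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function," *Neural Networks* 6, 861-867.

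[10] Levy, G., I. Moreno de Barreda and R. Razin (2022), "Persuasion with Correlation Neglect: A Full Manipulation Result," *American Economic Review: Insights* 4, 123-138.

[11] Lloyd, S. and S. Braunstein (1999), "Quantum Computation over Continuous Variables," *Physical Review Letters* 82, 1784-1787.

[12] Schrijver, A. (2008), "Tensor Subalgebras and First Fundamental Theorems in Invariant Theory," *Journal of Algebra* 319, 1305-1319.

[13] Schwartzstein, J. and A. Sunderam (2021), "Using Models to Persuade," *American Economic Review* 111, 276-323.

[14] Spiegler, R. (2016), "Bayesian Networks and Boundedly Rational Expectations," *Quarterly Journal of Economics* 131, 1243-1290.

[15] Spiegler, R. (2020), "Can Agents with Causal Misperceptions be Systematically Fooled?" *Journal of the European Economic Association* 18, 583-617.

[16] Spiegler, R. (2022), "On the Behavioral Consequences of Reverse Causality," *European Economic Review* 149; arXiv:2110.12218.

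[17] von Neumann, J. (1956), "Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components," in *Automata Studies*, Princeton University Press, 43-98.
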